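# Continuous Characteristics of the Efficient Set: Approximability and Use in Compromise Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal point of a multicriteria problem is easy to find, whereas the Nadir point is difficult once there are three objectives. We locate the border between these two cases among all quantities that depend continuously on the efficient set in the Hausdorff distance. Throughout, the number $Q$ of objectives is fixed, outcomes lie in the unit cube, errors are additive, and lower bounds assume P ≠ NP.

For spanning tree and shortest path problems with nonnegative weights and $Q\ge2$, we determine for every such quantity the exact threshold of the error achievable in polynomial time. One algorithm comes arbitrarily close to all these thresholds. For $Q\ge3$ we prove a dichotomy which holds for these problems and for linear programs: arbitrarily small errors are achievable if and only if the quantity always takes the same value on the efficient set as on the boundary of the dominated region. It follows that for $Q\ge 3$ the ideal point is the only continuous reference point that commutes with changes of units and can be approximated in polynomial time.

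## 1 Introduction

We study problems with a fixed number $Q\ge2$ of objectives,

$$\min\ \big(f^1(x),\dots,f^Q(x)\big)\quad\text{subject to } x\in\mathcal X. \qquad (MOP)$$

The outcome set $Y=f(\mathcal X)$ is assumed to be nonempty and scaled into the cube $K=[0,1]^Q$. Instances come from one of the following classes.

- **(L)** Linear problems: $\mathcal X$ is a polytope given by rational inequalities, and the $f^q$ are rational affine functions.
- **(C)** Combinatorial problems: either the spanning tree problem or the shortest path problem, in a multigraph with nonnegative rational weight vectors written in binary.

We write $y\le z$ if $y_q\le z_q$ for all $q$, and $y\ll z$ if $y_q<z_q$ for all $q$. The unit vectors are $e_q$, their sum is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm. The associated Hausdorff distance is $d$.

**Definition 1** *A point $y$* dominates *$z$ if $y\le z$ and $y\neq z$. The* efficient set *$Y_{eff}$ consists of the points of $Y$ that no point of $Y$ dominates. Its componentwise infimum is the* ideal point *$y^I$, and its componentwise supremum is the* Nadir point *$y^N$.*

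In a compact set every point is efficient or is dominated by an efficient point. For instances of (L) and (C) the efficient set is compact.

Ehrgott and Tenfelde-Podehl [5] contrast the two points. The ideal point needs $Q$ single objective problems. The Nadir point is obtained by lexicographic optimization if $Q=2$, but for $Q\ge3$ their method needs complete efficient sets of subproblems with $Q-1$ objectives. They also use $y^N$ as a reference point in compromise programming. This raises two questions. Which information about the efficient set can be obtained without generating it? And can the Nadir point be replaced by an equally well behaved point that is easier to compute?

**Definition 2** *A* characteristic *is a real function $F$ on the nonempty compact subsets of $K$ which is continuous with respect to $d$. It is* approximable with error $c$ *on a class if some polynomial time algorithm returns, for each instance, a number within $c$ of $F(Y_{eff})$. It is* tractable *if this holds for every $c>0$.*

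Ideal values, Nadir values, the diameter, the dominated volume and the maximum of any continuous function are characteristics. The algorithm may depend on $F$ and $c$. The compact subsets of $K$ form a compact metric space, so $F$ is uniformly continuous. Hence $F$ can be evaluated on finite sets to any fixed accuracy by rounding to a grid and consulting a finite table. We use this without further mention.

Assuming P ≠ NP, we obtain three answers.

1. For (C) and $Q\ge2$, the infimum of the achievable errors is given for every characteristic by a geometric formula (Theorem 1).
2. For (L) and (C) with $Q\ge3$, the tractable characteristics are exactly those that depend continuously on the dominated region (Theorem 3).
3. For the same classes and $Q\ge3$, every tractable reference point that is continuous and commutes with changes of units is the ideal point (Theorem 4).

## 2 Determining Characteristics of the Efficient Set

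We first review what is known. A small example shows where the difficulty comes from.

**Example 1** *Let $V=\{(\sigma,0,0),(0,\sigma,0)\}$ with $\sigma>0$ small. Adding the outcome $(\sigma/2,\sigma/2,1)$ moves the dominated region $V+\mathbb R^3_+$ by only $\sigma/2$. But the new point is efficient, and $y^N_3$ jumps from $0$ to $1$.*

### 2.1 Nadir Values and Optimization over the Efficient Set

Exact methods for Nadir values are given in [5, 11, 14, 21], and optimization over the efficient set is studied in [2]. These methods do not come with polynomial time bounds.

Hardness is known for several related problems. Serafini [19] obtains it for bicriteria combinatorial problems from number partitioning. Matsui [16] proves it for minimizing a product of two linear functions, and Sugishita and Carvalho [20] for bilevel linear programs with one upper level variable. Our reductions use the basic devices of these papers: subset sums along a line, and one parameter that runs through all truth assignments. Those results concern individual problems. We are not aware of an earlier classification of all characteristics or of all reference points.

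### 2.2 Approximate Pareto Sets

The approximate Pareto sets of Papadimitriou and Yannakakis [17] approximate the dominated region, and they are closely related to compromise solutions for a given reference point [3]. By Example 1 they need not be close to $Y_{eff}$. Building on [4], Herzel et al. [9] showed that the approximation can be made exact in one objective; see [1] for the limits of this idea. We use their result for all objectives at once.

**Definition 3** *A set $U\subseteq Y$ is a* $\delta$-cover *if for all $y\in Y$ and all $i$ there is $u\in U$ with $u_i\le y_i$ and $u\le y+\delta\mathbf 1$.*

**Lemma 1** (cf. [9]) *For (L), (C) and fixed $\delta>0$, a $\delta$-cover of size bounded in terms of $Q$ and $\delta$ can be computed in polynomial time.*

**Proof:**
Fix an integer $n\ge2/\delta$. Given $i$ and positive bounds $b_q$, $q\ne i$, the following can be done in polynomial time. We either report that the bounds $f^q\le b_q$ are infeasible, or find a solution which exceeds them by a factor of at most $1+1/n$ and is at least as good in $f^i$ as every solution respecting them. For (L) this is linear programming, for spanning trees it is proved in [8], and for paths it is dynamic programming on rounded weights (see [9]). Collect the outcomes for all $i$ and all $b_q\in\{1/n,\dots,1\}$. □

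### 2.3 Bicriteria Linear Programming

In one case the whole efficient set can be approximated.

**Proposition 1** *For (L) with $Q=2$ every characteristic is tractable.*

**Proof:**
The efficient set is a path between the two lexicographic optima. Two of its points whose values of $y_1-y_2$ differ by $\varepsilon$ have distance at most $\varepsilon$. The efficient point with $y_1-y_2=c$ is the unique minimizer of $\max\{y_1-c,y_2\}$ over $Y$. Thus $O(1/\varepsilon)$ linear programs give a finite set within $\varepsilon$ of $Y_{eff}$. □

## 3 An Optimal Algorithm for the Combinatorial Case

In this section we describe where efficient points can escape a polynomial time algorithm (Section 3.1). This gives an algorithm with the best possible error (Section 3.2). Section 4 contains the dichotomy, and Section 5 its consequences for compromise programming.

### 3.1 Theoretical Results

An *antichain* is a nonempty finite set in which no point dominates another.

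**Definition 4** *Let $V$ be an antichain and $w\in\mathbb R^Q$. An index $k$ is* tight *at $w$ if some $v\in V$ has $v_k=w_k$ and $v_q<w_q$ for all $q\neq k$. We call $w$ a* ridge point *if at least two indices are tight at $w$ and no $v\in V$ satisfies $v\ll w$. The set of ridge points is $R(V)$.*

Ridge points with $Q$ tight indices are local Nadir points, also called local upper bounds [15]. In Example 1 all points $(\sigma,\sigma,h)$ with $h>0$ are ridge points.

A cover may contain points far from $Y_{eff}$. We remove them by a penalty argument in the spirit of Ekeland's principle [6].

**Lemma 2** *For (L), (C) and fixed rational $\varepsilon>0$, one can compute in polynomial time an antichain $V$ of bounded size which is a $2\varepsilon$-cover and whose points all lie within $\varepsilon$ of $Y_{eff}$.*

**Proof:**
Let $\Lambda=Q/\varepsilon$ and $\delta=\varepsilon/(Q(1+\Lambda))$, and compute a $\delta$-cover $U$. For $u\in U$ put

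$$\Phi_u(y)=\sum_q\big(y_q+\Lambda\max\{0,y_q-u_q\}\big).$$

For each $u\in U$ and each $i$, select a minimizer $v$ of $\Phi_u$ over $\{u'\in U:u'_i\le u_i\}$. From $\Phi_u(v)\le\Phi_u(u)\le Q$ we get $v\le u+\varepsilon\mathbf 1$. So the selected points form a $2\varepsilon$-cover.

Let $y\le v$ be efficient. Choose $u'\in U$ with $u'_i\le y_i$ and $u'\le y+\delta\mathbf 1$. Then $u'_i\le u_i$, and therefore

$$\Phi_u(v)\le\Phi_u(u')\le\Phi_u(y)+Q(1+\Lambda)\delta\le\Phi_u(v)-\|v-y\|+\varepsilon .$$

Hence $\|v-y\|\le\varepsilon$. Finally, discard the selected points that are dominated by other selected points. □

**Lemma 3** *Let the antichain $V$ be a $2\varepsilon$-cover. For every $z\in Y_{eff}\setminus V$ there is $w\in R(V)$ with $z\le w\le z+3\varepsilon\mathbf 1$.*

**Proof:**
Every $v\in V$ exceeds $z$ in some component. So for small $t>0$ no $v\in V$ satisfies $v\ll z+t\mathbf 1$. Let $w$ maximize the sum of components over the nonempty compact set

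$$\{w:\ z+t\mathbf 1\le w\le z+3\varepsilon\mathbf 1,\ \text{no } v\in V \text{ satisfies } v\ll w\}.$$

If $w_k<z_k+3\varepsilon$, then some $v\in V$ satisfies $v\ll w+se_k$ for arbitrarily small $s>0$. Since $v\ll w$ fails, $k$ is tight.

Suppose that at most one index is tight. Then there is $i$ with $w_q=z_q+3\varepsilon$ for all $q\ne i$. The cover contains $v$ with $v_i\le z_i<w_i$ and $v\le z+2\varepsilon\mathbf 1$. This gives $v\ll w$, a contradiction. □

Conversely, ridge points can be made efficient or not, independently of each other, according to the answers to NP-complete questions.

**Lemma 4** *Fix an antichain $V\subset K$, a finite set $C\subseteq R(V)\cap K$, and $\varepsilon>0$. Given positive integers $a_1,\dots,a_n$ with sum $L$ and targets $t_w\in\{0,\dots,L\}$ for $w\in C$, one can construct in polynomial time an instance of (C) whose efficient set is within Hausdorff distance $\varepsilon$ of*

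$$V\cup\{w\in C:\ t_w\text{ is a subset sum of }a_1,\dots,a_n\}.$$

**Proof:**
Definition 4 involves only comparisons of components. After an order preserving change of size at most $\varepsilon/2$, we may assume that all components of points of $V\cup C$ are rational and lie in $(0,1)$. Fix a positive rational $\sigma<\varepsilon/2$ that is less than half of every nonzero difference among these components, $0$ and $1$. Put $\eta=\sigma/(QL+1)$.

For $w\in C$ choose two tight indices $k<l$, let $\theta_w=\frac1Q\sum_qw_q\in(0,1)$, and define

$$\tilde w_k=w_k-\eta(\theta_w+t_w),\quad \tilde w_l=w_l-\eta(\theta_w+L-t_w),\quad \tilde w_q=w_q-\eta(\theta_w+QL)\ \ (q\ne k,l).$$

The graph is a chain of bundles of parallel edges. A spanning tree, or a path between the two ends, takes one edge from each bundle. The first bundle has the weights $v\in V$ and $\tilde w$ for $w\in C$. For every pair $k<l$ and every $i$ there is a further bundle with the two weights $\eta a_ie_k$ and $\eta a_ie_l$.

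Let $G$ be the set of total weights obtainable from the further bundles. The components of its points lie in $\{0,\eta,\dots,(Q-1)L\eta\}$, and for every $k$ some $g\in G$ has $g_k=0$. For $k<l$ and $t\in\{0,\dots,L\}$, the system

$$g\in G,\qquad g_k\le\eta t,\qquad g_l\le\eta(L-t) \tag{1}$$

is solvable if and only if $t$ is a subset sum, and its solutions satisfy both inequalities with equality. Indeed, the bundles of the pair $k,l$ contribute exactly $\eta L$ to $g_k+g_l$, and all other bundles can avoid both components.

Every outcome $v+g$ or $\tilde w+g$ lies within $\sigma$ of its *base point* $v$ or $w$. So all outcomes lie in $K$. Moreover, if two outcomes satisfy $p'\le p$, then so do their base points.

Call $p=\tilde w+g$ *active* if $g$ satisfies (1) for the indices and the target of $w$. In this case

$$p\le w-\eta\theta_w\mathbf 1,\quad\text{with equality in components } k \text{ and } l. \tag{2}$$

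The lemma follows from three observations.

*(a) An outcome $p=\tilde w+g$ which is not active is dominated.* Say $g_k\ge\eta(t_w+1)$; the case of $l$ is the same. Then $p_k>w_k$. Take $v\in V$ which makes $k$ tight at $w$, and $g'\in G$ with $g'_k=0$. Then $v+g'\ll p$.

*(b) Every $v\in V$ is the base point of an efficient outcome.* An efficient outcome $p\le v+g$ has a base point $x\le v$. Each point of $C$ is dominated by a point of the antichain $V$, so $x=v$.

*(c) If $w$ has an active outcome $p$, then $w$ is the base point of an efficient outcome.* Let $p'\le p$ be efficient. Since $p'\ll w$ and $w$ is a ridge point, $p'\notin V+G$. By (a), $p'$ is active, with a base point $w'\le w$.

Suppose $w'\ne w$, so that $\theta_{w'}<\theta_w$. Let $k'$ be one of the indices chosen for $w'$, made tight by $v$. Then $v_q<w_q$ for $q\neq k'$. Since $v\ll w$ fails, $w'_{k'}=v_{k'}=w_{k'}$. Now (2) gives

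$$p'_{k'}=w_{k'}-\eta\theta_{w'}>w_{k'}-\eta\theta_w\ge p_{k'},$$

a contradiction. □

### 3.2 The Algorithm

**Definition 5** *The* threshold *of a characteristic $F$ is*

$$\tau(F)=\tfrac12\sup\,\big|F(V\cup A)-F(V\cup B)\big|,$$

*where $V\subset K$ ranges over antichains and $A,B$ over finite, possibly empty, subsets of $R(V)\cap K$.*

**Approximation of a Characteristic**

*Input:* An instance of (MOP). The characteristic $F$ and a rational $\varepsilon>0$ are fixed.
*Output:* An estimate of $F(Y_{eff})$.

*Step 1:* Compute $V$ as in Lemma 2 and divide its points by $1+3\varepsilon$.

*Step 2:* For each $q$, take the $q$th components of the points of $V$ and a grid of $[0,1]$ with mesh at most $\varepsilon$, including $0$ and $1$. Let $\Gamma_q$ consist of these numbers and the midpoints between consecutive ones. Put $N=R(V)\cap(\Gamma_1\times\dots\times\Gamma_Q)$.

*Step 3:* Evaluate $F(V\cup A)$ to accuracy $\varepsilon$ for all $A\subseteq N$. Return the mean of the largest and the smallest value.

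**Theorem 1** *Let $Q\ge2$ be fixed and let $F$ be a characteristic. For the class (C) the following hold.*

1. *$F$ is approximable with every error $c>\tau(F)$, by the algorithm above with $\varepsilon$ sufficiently small.*
2. *If $F$ is approximable with some error $c<\tau(F)$, then* P = NP.

**Proof:**

1\. The sizes of $V$ and $N$ are bounded in terms of $Q$ and $\varepsilon$, so the running time is polynomial. The scaling in Step 1 moves the points of $V$, and the ridge points given by Lemma 3, by at most $3\varepsilon$. It brings the latter into $K$. Every ridge point in $K$ is within $\varepsilon$ of a point of $\Gamma_1\times\dots\times\Gamma_Q$ whose components compare with those of $V$ in the same way. That point belongs to $N$.

Let $A^*$ be the set of points of $N$ within $7\varepsilon$ of $Y_{eff}$. By Lemmas 2 and 3, $d(Y_{eff},V\cup A^*)\le7\varepsilon$. The output differs from $F(V\cup A^*)$ by at most $\tau(F)+\varepsilon$. Uniform continuity of $F$ proves the claim.

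2\. Choose $V,A,B$ with $|F(V\cup A)-F(V\cup B)|>2c$. Given numbers $a_i$ and two targets $t',t''$, apply Lemma 4 to $C=A\cup B$. Use the target $t'$ on $A\setminus B$, the target $t''$ on $B\setminus A$, and $0$ on $A\cap B$. If only $t'$ is a subset sum, the efficient set is close to $V\cup A$. If only $t''$ is one, it is close to $V\cup B$. For a sufficiently small fixed accuracy in Lemma 4, the assumed algorithm distinguishes these two cases.

This solves Subset Sum by self-reduction, as in [7]. Given $a_1,\dots,a_n$ and $t$, apply the test to $a_1,\dots,a_{n-1}$ with $t'=t$ and $t''=t-a_n$, and continue with the target it names. Targets out of range are discarded without a test, and we reject if none is left. If $t$ is a subset sum, the new target is a subset sum of the remaining numbers: either both candidates are, or the test is correct. Hence $t$ is a subset sum if and only if the target after $n$ steps is $0$. □

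The first part and its proof also apply to (L).

### 3.3 Examples

**Example 2** *Let $F(E)=\max_{y\in E}b\cdot y$, which is linear optimization over the efficient set. Put $b_q^+=\max\{b_q,0\}$, and let $b^+_{(2)}$ be the second entry when these numbers are sorted increasingly. Then*

$$\tau(F)=\tfrac12\Big(\sum_qb_q^+-b^+_{(2)}\Big). \tag{3}$$

*Indeed, if $v$ makes $k$ tight at $w\in K$, then $b\cdot(w-v)\le\sum_{q\ne k}b_q^+$. A ridge point has two tight indices, which gives the upper bound. For the lower bound let $k,l$ index the two smallest $b_q^+$, and take $w=\mathbf 1$ and $V=\{v^k,v^l\}$. Here $v^i_i=1$, and for $q\ne i$ we set $v^i_q=0$ if $b_q>0$ and $v^i_q=1-\sigma$ otherwise. Let $\sigma\to0$.*

**Example 3** *For the Nadir value $y_q^N$ take $b=e_q$ in (3). The threshold is $0$ for $Q=2$ and $1/2$ for $Q\ge3$. So for (C) with three objectives, no polynomial time heuristic has a better worst case error than the constant guess $1/2$, unless* P = NP. *For $b=\mathbf 1$ the threshold is $(Q-1)/2$. In particular, Proposition 1 has no analogue for (C).*

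## 4 A Dichotomy for Three or More Objectives

We now determine the tractable characteristics for $Q\ge3$, for linear as well as combinatorial problems. The proof uses the $Q$ subproblems with $Q-1$ objectives from [5], one after the other.

### 4.1 Theoretical Results

For nonempty $Y,Y'\subseteq K$ define

$$\omega_Y(w)=\inf_{y\in Y}\max_q\,(y_q-w_q),\qquad \rho(Y,Y')=\sup_{w\in\mathbb R^Q}|\omega_Y(w)-\omega_{Y'}(w)|.$$

Thus $\omega_Y(w)$ is the value of the Chebychev problem with reference point $w$, and $\rho$ is the Hausdorff distance between the dominated regions $Y+\mathbb R^Q_+$ and $Y'+\mathbb R^Q_+$. The function $\omega_Y$ is continuous and nonincreasing, and $\omega_Y(w+s\mathbf 1)=\omega_Y(w)-s$. Also $\rho\le d$.

**Definition 6** *For compact $Y$, the* boundary of the dominated region *is $W(Y)=\{w\in K:\omega_Y(w)=0\}$. It consists of those $w\in K$ for which some $y\in Y$ satisfies $y\le w$ but none satisfies $y\ll w$.*

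Note that $Y_{eff}\subseteq W(Y)$, and that $Y$, $Y_{eff}$ and $W(Y)$ have the same dominated region.

**Lemma 5** *For nonempty compact $Y,Y'\subseteq K$ we have $d(W(Y),W(Y'))\le\rho(Y,Y')$.*

**Proof:**
Let $w\in W(Y)$ and $s=\omega_{Y'}(w)$, so that $|s|\le\rho(Y,Y')$. Let $w'$ be the componentwise minimum of $w+s\mathbf 1$ and $\mathbf 1$. Some $y'\in Y'$ satisfies $y'\le w+s\mathbf 1$, and hence $y'\le w'$. Also $\omega_{Y'}(w')\ge\omega_{Y'}(w+s\mathbf 1)=0$. So $w'\in W(Y')$ and $\|w-w'\|\le|s|$. The claim follows by symmetry. □

Fix an index $j$, and call the $j$th component of a point its *height*.

**Definition 7** *Let $Z_j(Y)=(Y+\mathbb R_+e_j)\cap K$. Let $S_j(Y)$ be the set of points of $Z_j(Y)$ that are not dominated by a point of $Z_j(Y)$ of the same height.*

The points of $S_j(Y)$ of height $h$ correspond to the efficient points of the problem without objective $j$, under the constraint $f^j\le h$. For $h=1$ this is the subproblem $MOP(j)$ of [5]. Clearly $Y_{eff}\subseteq S_j(Y)$. A slight tilt turns $S_j(Y)$ into an efficient set.

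**Lemma 6** *Let $Y\subseteq K$ be nonempty and compact, and let $0<\delta<1$. Define $T:K\to K$ by*

$$T(y)_j=y_j,\qquad T(y)_q=(1-\delta)y_q+\delta(1-y_j)\quad(q\ne j),$$

*and put $\hat Y=T(Z_j(Y))$.*

1. *$\hat Y_{eff}=T(S_j(Y))$. Moreover, $d(\hat Y_{eff},S_j(Y))\le\delta$ and $\rho(\hat Y,Y)\le\delta$.*
2. *For every $c>0$ there is $\mu>0$ such that every compact $Y'\subseteq K$ with $\rho(Y',\hat Y)\le\mu$ has the following property: if $y'\in Y'$, $w\in W(Y')$ and $y'\le w$, then $w_j-y'_j<c$.*

**Proof:**

1\. Between points of equal height, $T$ preserves and reflects dominance. Suppose $Tz'$ dominates $Tz$ and $z'_j<z_j$. Then $z'_q<z_q$ for all $q\ne j$, so raising $z'$ to the height $z_j$ shows that $z\notin S_j(Y)$. This proves the identity. The estimates hold because $T$ moves points by at most $\delta$ and $\rho(Z_j(Y),Y)=0$.

2\. If $y=Tz\in\hat Y$ and $y_j+c/2\le1$, then $T(z+\frac c4e_j)\ll y+\frac c2e_j$. By compactness there is $\mu\in(0,c/2]$ such that $\omega_{\hat Y}(y+\frac c2e_j)\le-3\mu$ for all such $y$.

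Suppose that $w_j-y'_j\ge c$. Choose $y\in\hat Y$ with $y\le y'+\mu\mathbf 1$. Then $y_j+c/2\le1$ and $y+\frac c2e_j\le w+\mu\mathbf 1$. Hence

$$\omega_{Y'}(w)\le\omega_{\hat Y}(w+\mu\mathbf 1)+2\mu\le-\mu,$$

which contradicts $w\in W(Y')$. □

For linear problems we need a substitute for subset sums. The following polytope is a deformed cube built from reflections, cf. [12]. Encoding all truth assignments along one parameter follows [16, 20].

**Lemma 7** *Fix an integer $m\ge1$. From a formula $\varphi$ in conjunctive normal form one can construct in polynomial time a rational polytope, given by inequalities, and an affine image $H\subseteq[0,1]^3$ of it, with points $(g_1,g_2,h)$, such that:*

1. *$H$ contains a point with $h=0$, and $H$ is closed under increasing $h$ up to $1$.*
2. *If $\varphi$ is unsatisfiable, then $H$ is closed under replacing $h$ by $0$.*
3. *If $\varphi$ is satisfiable, then every interval $[i2^{-m},(i+1)2^{-m}]$, $0\le i<2^m$, contains a number $\xi$ such that all minimizers of $(1-\xi)g_1+\xi g_2$ over $H$ have $h=1$.*

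**Proof:**
By adding a unit clause in a new variable we may assume that some assignment falsifies $\varphi$. Let $\varphi$ have $n_0$ variables and $M$ clauses, and put $n=n_0+m$. For $\alpha\in\mathbb R^n$ define

$$t_i=\alpha_1+\dots+\alpha_i,\qquad \beta_i=2^i-1-2t_{i-1}-\alpha_i,\qquad s=\sum_{i=1}^n(2^i-1)\alpha_i,$$

where $t_0=0$. Let $P=\{\alpha:\alpha_i\ge0,\ \beta_i\ge0\text{ for all }i\}$. On $P$ we have $0\le t_i\le 2^i-1$, and thus $\alpha_i+\beta_i\ge1$. So the vertices of $P$ are obtained by choosing, for each $i$, exactly one of the equations $\alpha_i=0$ and $\beta_i=0$.

These equations mean $t_i=t_{i-1}$ and $t_i=2^i-1-t_{i-1}$, respectively. Hence $t_n$ maps the vertices bijectively onto $\{0,\dots,2^n-1\}$. Split this range into $2^m$ consecutive blocks of length $2^{n_0}$. The last $m$ reflections map blocks to blocks. So if the first $n_0$ choices are fixed and the others vary, $t_n$ meets every block. Finally, summing $t_i^2-t_{i-1}^2=\alpha_i(2^i-1-\beta_i)$ gives

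$$s=t_n^2+\sum_i\alpha_i\beta_i. \tag{4}$$

Let the *slack* of the literal $x_i$ be $\alpha_i$, and that of $\neg x_i$ be $\beta_i$. A vertex encodes the assignment whose true literals have slack $0$. Its false literals have slack at least $1$. Introduce variables $u_C\in[0,1]$ for the clauses and $h\in[0,1]$, subject to

$$u_C\ge1-\operatorname{slack}(\ell)\quad(\ell\in C),\qquad h\ge\sum_Cu_C-(M-1).$$

At a vertex of $P$ the least feasible $h$ is $1$ if the assignment satisfies $\varphi$, and $0$ otherwise.

Put $g_1=s/4^n$ and $g_2=1-2t_n/2^n+s/4^n$. By (4), both lie in $[0,1]$ at the vertices, and hence on $P$. The first claim is now clear, and the second follows by convexity. For the third, (4) gives

$$(1-\xi)g_1+\xi g_2=(t_n/2^n-\xi)^2+4^{-n}\sum_i\alpha_i\beta_i+\xi-\xi^2 .$$

Take a satisfying vertex with $t_n/2^n$ in the given interval, and let $\xi$ be this value. That vertex is the only minimizer in $P$. □

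### 4.2 From the Efficient Set to the Boundary

**Definition 8** *A pair $(A,B)$ of nonempty subsets of $K$ is* $\varepsilon$-hard *for a class if some NP-complete problem can be mapped in polynomial time to instances of the class so that $d(Y_{eff},A)\le\varepsilon$ for no-instances and $d(Y_{eff},B)\le\varepsilon$ for yes-instances. It is* hard *if it is $\varepsilon$-hard for all $\varepsilon>0$.*

A nonempty subset of $K$ is called *admissible* for (L) if it is a rational polytope, and for (C) if it is compact.

**Proposition 2** *Let $Q\ge3$ and consider (L) or (C). For every admissible $Y$, every $j$ and every $\varepsilon\in(0,1)$ there is an admissible $Y'$ such that $d(Y_{eff},Y'_{eff})\le\varepsilon$ and $(Y'_{eff},S_j(Y'))$ is $3\varepsilon$-hard.*

**Proof:**
Fix two distinct indices $k,l\ne j$. This is where $Q\ge3$ is needed.

**Case (C).** Let $Y'$ be a finite $\varepsilon$-dense subset of $Y_{eff}$, and $N$ a finite $\varepsilon$-dense subset of $S_j(Y')$. For small $\sigma>0$ the set

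$$V=\{y+\sigma e_k,\ y+\sigma e_l:\ y\in Y'\}$$

is an antichain. We claim that $C=N+\sigma\mathbf 1$ consists of ridge points.

Let $z=y+te_j\in N$ with $y\in Y'$ and $t\ge0$, and let $w=z+\sigma\mathbf 1$. The two points of $V$ derived from $y$ make $k$ and $l$ tight at $w$. Suppose $v\ll w$, where $v$ is derived from $y'\in Y'$. For small $\sigma$ this implies $y'\le z$. Since $z\in S_j(Y')$, the points $y'$ and $z$ agree outside component $j$. Then $v_k=w_k$ or $v_l=w_l$, a contradiction.

Divide $V$ and $C$ by $1+\sigma$ and apply Lemma 4 with one common target. For small $\sigma$ this is the required reduction from Subset Sum.

**Case (L).** We use that the efficient points of a polytope are exactly the minimizers of weighted sums with weights $\lambda\gg0$ [10]. We write $Y(\lambda)$ for the face of minimizers.

*Step 1: Choice of $Y'$.* For small rational $\delta>0$, the map

$$M(y)=\frac{y+\delta\big(1+\sum_qy_q\big)\mathbf 1}{1+\delta(Q+2)}$$

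is close to the identity and sends $K$ into its interior. Minimizing $\lambda$ over $M(Y)$ corresponds to minimizing $\lambda+\delta(\sum_q\lambda_q)\mathbf 1$ over $Y$. The latter vector is positive for all nonzero $\lambda\ge0$. Conversely, finitely many positive vectors generate $Y_{eff}$, and for small $\delta$ each of them has this form with $\lambda\gg0$. So the efficient set of $M(Y)$ is $M(Y_{eff})$, and it coincides with the weakly efficient set of $M(Y)$.

It follows that if compact sets $Y^n$ converge to $M(Y)$, then their efficient sets converge to $M(Y_{eff})$. Indeed, limits of efficient points are weakly efficient. Conversely, for an efficient point $y$ of $M(Y)$, take $y^n\in Y^n$ converging to $y$ and efficient points $z^n\le y^n$ of $Y^n$. Every limit point of $z^n$ lies in $M(Y)$ and is at most $y$, so it equals $y$.

Approximate $M(Y)$ by a strictly convex body [18], and that body by rational polytopes. The diameters of their proper faces tend to zero, since otherwise the boundary of the body would contain a segment. We obtain a full-dimensional rational polytope $Y'$ in the interior of $K$ with $d(Y_{eff},Y'_{eff})\le\varepsilon$, all of whose proper faces have diameter at most $\varepsilon$.

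*Step 2: Constants.* Let $\pi$ delete component $j$, and write weights as $\lambda=(\mu,\lambda_j)$ with $\mu=\pi\lambda$. Call $y\in Y'$ a *foot* if $\pi y$ is an efficient vertex of $\pi Y'$ and $y$ is the lowest point of $Y'$ over it. For each foot $y$ there is a closed full-dimensional ball $B_y$ of vectors $\mu\gg0$ with $\mu_k+\mu_l\le1$, each of which has $\pi y$ as its only minimizer over $\pi Y'$. There is $\kappa>0$ such that:

(a) $Y'(\mu,\lambda_j)=\{y\}$ for every foot $y$, every $\mu\in B_y$ and $0<\lambda_j\le\kappa$.

(b) If $\lambda\ge0$, $\sum_q\lambda_q=1$ and $\lambda_j\le\kappa$, then $Y'(\lambda)\subseteq Y'(\mu',0)$ for some nonzero $\mu'\ge0$.

For (a), the vertices of $Y'$ which are not over $\pi y$ lose by a margin that is uniform on $B_y$. For (b), the normalized weights $\lambda\ge0$ minimized on all of a given face form a compact set. Take $\kappa$ below every positive minimum of $\lambda_j$ over these finitely many sets.

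Choose $m$ so that for each foot the values $\mu_l/(\mu_k+\mu_l)$, $\mu\in B_y$, cover one of the intervals in Lemma 7. Finally, choose a positive rational $\eta\le\min\{\varepsilon,\kappa\varepsilon\}$ so small that $Y'+[0,\eta]^Q\subseteq K$ and

(c) if $y\in Y'_{eff}$, $y'\in Y'$ and $y'\le y+\eta\mathbf 1$, then $\|y'-y\|\le\varepsilon$.

This is possible because $Y'_{eff}$ is compact. None of these constants depends on the formula.

*Step 3: The reduction.* Given $\varphi$, take $H$ from Lemma 7 and put

$$G=\{\eta g_1e_k+\eta g_2e_l+he_j:\ (g_1,g_2,h)\in H\},\qquad Y^*=(Y'+G)\cap K.$$

Then $Y^*$ is the outcome set of a linear problem of polynomial size. The intersection with $K$ only imposes an upper bound on the height. Therefore

$$Y^*_{eff}=K\cap\bigcup_{\lambda\gg0}\big(Y'(\lambda)+G(\lambda)\big). \tag{5}$$

Let $g^0\in G$ have height $0$. For $y\in Y'_{eff}$ take an efficient point $p=y'+g\le y+g^0$ of $Y^*$. Then $y'\le p\le y+\eta\mathbf 1$, so (c) shows that

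$$\text{every point of }Y'_{eff}\text{ is within }\varepsilon\text{ of }Y^*_{eff}. \tag{6}$$

If $\varphi$ is unsatisfiable, all points of the sets $G(\lambda)$ in (5) have height $0$. Together with (6) this gives $d(Y^*_{eff},Y'_{eff})\le\varepsilon$. From now on let $\varphi$ be satisfiable.

*Step 4: Every point of $Y^*_{eff}$ is within $2\varepsilon$ of $S_j(Y')$.* Let $p=y+g$ be as in (5), with $\sum_q\lambda_q=1$. If $g_j\le\varepsilon$, then $p$ is within $\varepsilon$ of $y\in Y'_{eff}$.

Otherwise $\lambda_j\varepsilon<\lambda\cdot g\le\lambda\cdot g^0\le\eta$, so $\lambda_j\le\kappa$. By (b), $y$ lies in a face $Y'(\mu',0)$. Let $y^0$ minimize $\sum_{q\ne j}y_q$ over this face. Then $\|y^0-y\|\le\varepsilon$, and $\pi y^0$ is efficient in $\pi Y'$. Hence all points $y^0+te_j\in K$ with $t\ge0$ belong to $S_j(Y')$. One of them is within $2\varepsilon$ of $p$.

*Step 5: Every point $z$ of $S_j(Y')$ is within $3\varepsilon$ of $Y^*_{eff}$.* By (6) we may assume $z\notin Y'_{eff}$. Then some $y'\in Y'$ dominates $z$, and Definition 7 gives $\pi y'=\pi z$ and $y'_j<z_j$.

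The point $\pi y'$ is efficient in $\pi Y'$. Otherwise a short step from $y'$ towards a point with dominating projection would stay below height $z_j$, contradicting $z\in S_j(Y')$. So $y'$ lies in a face $Y'(\mu',0)$ with $\mu'\gg0$, and this face contains a foot $y$. Thus $z$ is within $\varepsilon$ of a point $y+he_j\in K$ with $h\ge0$. Feet are efficient, so for $h<\varepsilon$ the claim follows from (6).

Let $h\ge\varepsilon$. Choose $\mu\in B_y$ such that $\mu_l/(\mu_k+\mu_l)$ is a number $\xi$ from Lemma 7. The function

$$\psi(h')=\min\{\mu\cdot\pi g:\ g\in G,\ g_j=h'\},\qquad 0\le h'\le1,$$

is convex and piecewise linear, takes values in $[0,\eta]$, and attains its minimum only at $1$. Hence its left derivative at $h$ is $-\lambda_j$ with $0<\lambda_j\le\eta/\varepsilon\le\kappa$. So $G(\mu,\lambda_j)$ contains a point $g$ of height $h$. By (a) and (5), $y+g\in Y^*_{eff}$. This point is within $\eta$ of $y+he_j$. □

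We now apply Proposition 2 once for each objective.

**Theorem 2** *Let $Q\ge3$ and let $Y$ be the outcome set of an instance of (L) or (C). There are compact sets*

$$Y_{eff}=A_0\subseteq A_1\subseteq\dots\subseteq A_Q=W(Y)$$

*such that every pair $(A_{j-1},A_j)$ is hard for that class.*

**Proof:**
Fix $\varepsilon\in(0,1)$. We construct admissible sets $Y^0=Y,Y^1,\dots,Y^Q$. Given $Y^{j-1}$ and a rational $\varepsilon_j\in(0,\varepsilon]$, apply Proposition 2 with index $j$ and accuracy $\varepsilon_j$ to get $Y'$. Then put $Y^j=T(Z_j(Y'))$ as in Lemma 6, with $\delta=\varepsilon_j$. We obtain:

- $\rho(Y^{j-1},Y^j)\le2\varepsilon_j$;
- the pair $(Y^{j-1}_{eff},Y^j_{eff})$ is $4\varepsilon$-hard;
- every point of $Y^{j-1}_{eff}$ is within $2\varepsilon$ of $Y^j_{eff}$, because $Y'_{eff}\subseteq S_j(Y')$.

Let $\mu_j$ be given by the second part of Lemma 6 for $Y^j$ and $c=\varepsilon$. Choose all later accuracies at most $\mu_j/(2Q)$. Then $\rho(Y^Q,Y^j)\le\mu_j$ for every $j$.

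Let $w\in W(Y^Q)$, and let $y\le w$ be an efficient point of $Y^Q$. Lemma 6 gives $w_j-y_j<\varepsilon$ for all $j$. Thus $d(Y^Q_{eff},W(Y^Q))\le\varepsilon$, and by Lemma 5

$$d(Y^Q_{eff},W(Y))\le(2Q+1)\varepsilon .$$

Let $\varepsilon\to0$ along a sequence for which the closure of $Y^j_{eff}$ converges for every $j$. The limits $A_j$ have the stated properties. □

### 4.3 The Dichotomy

For a given class, let $\gamma(F)=\sup|F(Y_{eff})-F(W(Y))|$, the supremum being taken over its instances.

**Theorem 3** *Let $Q\ge3$ be fixed, consider (L) or (C), and assume* P ≠ NP. *A characteristic $F$ is approximable with every error $c>\gamma(F)$, and with no error $c<\gamma(F)/(2Q)$. Moreover, the following are equivalent.*

1. *$F$ is tractable.*
2. *$F(Y_{eff})=F(W(Y))$ for every instance.*
3. *On the instances, $Y\mapsto F(Y_{eff})$ is continuous with respect to the distance $\rho$ of the dominated regions.*

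**Proof:**
For the upper bound, compute a $\delta$-cover and round it to a fixed grid of mesh at most $\delta$. The result $U$ is one of finitely many sets, and $\rho(U,Y)\le2\delta$. Return a tabulated approximation of $F(W(U))$. By Lemma 5, for small $\delta$ this is uniformly as close to $F(W(Y))$ as we wish.

If $c<\gamma(F)/(2Q)$, then Theorem 2 gives a hard pair with $|F(A_{j-1})-F(A_j)|>2c$. By continuity of $F$, an algorithm with error $c$ would decide an NP-complete problem. This proves the lower bound and the equivalence of 1 and 2.

By Lemma 5, 2 implies 3. Conversely, Theorem 2 provides instances $Y^n$ with $Y^n_{eff}\to W(Y)$. Then $\rho(Y^n,Y)\to0$, so 3 gives $F(W(Y))=\lim F(Y^n_{eff})=F(Y_{eff})$. □

**Example 4** *Ideal values and the dominated volume satisfy condition 2. On the other hand, for $Y=\{0\}$ we have $W(Y)=\{w\in K:\min_qw_q=0\}$. Under the assumptions of Theorem 3, this one instance shows that the following are not tractable: the Nadir values, the diameter of $Y_{eff}$, the distance from $e_1$ to $Y_{eff}$, and the value $\max_{y\in Y_{eff}}\min_q(y^N_q-y_q)$ of the compromise problem of [5] with unit weights.*

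## 5 Reference Points in Compromise Programming

The Nadir point has two properties that recommend it for compromise programming. It changes little when the efficient set changes little, and it follows every change of the units of the objectives. We ask for all tractable points with these properties.

Let $\mathcal D$ be the family of nonempty compact sets $E\subset\mathbb R^Q$ on which no component is constant. Thus $Y_{eff}\in\mathcal D$ means $y^I\ll y^N$.

**Definition 9** *A* reference rule *is a map $r:\mathcal D\to\mathbb R^Q$ which is continuous with respect to $d$ and satisfies*

$$r(DE+b)=D\,r(E)+b$$

*for all positive diagonal matrices $D$ and all $b\in\mathbb R^Q$. It is* tractable *on a class if, for every fixed $c>0$, the point $r(Y_{eff})$ can be found within $c$ in polynomial time on the instances with $y^I\ll y^N$.*

The definition covers rules that are given only on efficient sets, provided they commute with changes of units and are uniformly continuous on the efficient sets normalized to $y^I=0$ and $y^N=\mathbf 1$. Such a rule extends to the closure of this family, then by Tietze's theorem to all normalized compact sets, and by scaling to $\mathcal D$.

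**Theorem 4** *Let $Q\ge3$ be fixed, consider (L) or (C), and assume* P ≠ NP. *A reference rule $r$ is tractable if and only if $r(Y_{eff})=y^I$ for every instance with $y^I\ll y^N$.*

**Proof:**
The ideal point is computable in polynomial time. Conversely, let $r$ be tractable and let $Y_{eff}\in\mathcal D$. The sets $A_j$ of Theorem 2 contain $Y_{eff}$. So they belong to $\mathcal D$, as do all compact sets close to them. If $r(A_{j-1})\ne r(A_j)$, an approximation of $r$ would decide an NP-complete problem. Hence

$$r(Y_{eff})=r(W(Y))\quad\text{for every instance with } y^I\ll y^N. \tag{7}$$

Every rational polytope in $K$ is an outcome set for (L), and every finite rational subset of $K$ is one for (C). We may therefore translate $Y$ so that $y^I=0$.

Fix $q$ and rationals $s,\sigma\in(0,1]$. Let $D$ be diagonal with $D_{qq}=s$ and all other diagonal entries $\sigma$. Since $Y$ contains a point with $y_q=0$, we have $\rho(DY,\{0\})\le\sigma$. Also $W(\{0\})\in\mathcal D$. By (7) and Lemma 5,

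$$s\,r_q(Y_{eff})=r_q\big(W(DY)\big)\longrightarrow r_q\big(W(\{0\})\big)\qquad(\sigma\to0).$$

The left side does not depend on $\sigma$, and the limit does not depend on $s$. Taking $s=1$ and $s=1/2$ gives $r_q(Y_{eff})=0=y^I_q$. □

**Corollary 1** *Under the assumptions of Theorem 4 the following hold.*

1. *A reference rule which returns a point of $\operatorname{conv}(Y)+\mathbb R^Q_+$ on at least one instance with $y^I\ll y^N$ is not tractable.*
2. *No continuous map $s:\mathcal D\to\mathbb R^Q$ with $s\gg0$ and $s(DE+b)=D\,s(E)$ is tractable.*

**Proof:**
If $y^I\in\operatorname{conv}(Y)+\mathbb R^Q_+$, then $y^I\in Y$ and $y^N=y^I$. This proves the first claim. For the second, apply Theorem 4 to the sum of $s(E)$ and the componentwise minimum of $E$. □

The first part applies to every continuous choice of a compromise that commutes with changes of units. One example is the point $y^N-\lambda^*(y^N-y^I)$, where

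$$\lambda^*=\max_{y\in Y_{eff}}\min_q\frac{y^N_q-y_q}{y^N_q-y^I_q}.$$

This is the max-min model of [5] with weights given by the ranges, or the Kalai–Smorodinsky point [13] with $y^N$ as disagreement point. The second part applies to every continuous substitute for the normalizing factors $y^N-y^I$.

**Example 5** *Theorem 4 fails if any of the following conditions is dropped.*

- *At least three objectives: for $Q=2$ the Nadir point is a tractable reference rule, by lexicographic optimization [5].*
- *Continuity: the lexicographic minimum for a fixed order commutes with changes of units and is computable in polynomial time.*
- *Commuting with changes of units: the point $y^I+\omega_Y(y^I)\mathbf 1$ is continuous with respect to $\rho$, and hence tractable.*
- *Dependence on the efficient set alone: for (L), the vector of maxima over all of $Y$ is continuous in $Y$, commutes with changes of units, and is easy to compute.*

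## 6 Conclusions

We have placed the contrast between ideal and Nadir values in a classification of all continuous characteristics of the efficient set, for fixed $Q$ and assuming P ≠ NP. For spanning trees and shortest paths, the information that polynomial time algorithms miss in the worst case is described by the ridge points, and this gives exact thresholds. For $Q\ge3$, in these problems and in linear programs, a characteristic is tractable exactly when it is continuous in the dominated region. A polynomial time compromise method must then give up continuity in the sense of Definition 9, independence of units, or independence of dominated outcomes.

Several questions remain. For linear problems with $Q\ge3$ we have determined the best error only up to a factor $2Q$. The lower bounds for combinatorial problems use weights written in binary and do not apply to small integer weights. Finally, Step 3 of the algorithm enumerates subsets, so its dependence on the accuracy is poor. Faster versions for particular characteristics would be useful.
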